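# Query-optimal estimation of arbitrary correlation matrices using adaptively pooled time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many correlations must be computed before all pairwise correlations among $N$ time series are known up to an error $\epsilon$? If only pairs of input series may be compared, the worst-case answer is quadratic. We show that it becomes nearly linear if one may also query *pooled* series, that is, adaptively chosen weighted sums of the inputs. Our randomized algorithm estimates every entry of any correlation matrix, with high probability, from $O(N\epsilon^{-2}\log N)$ such queries. It assumes no group structure, low rank or sparsity. More generally, let $R$ be an unknown positive semidefinite $N\times N$ matrix and let $m$ vectors be given. From $O(N\epsilon^{-2}\log m)$ exact adaptive queries $u^\top Rv$ we construct a Johnson–Lindenstrauss embedding of these vectors for the inner product defined by $R$, whatever its condition number. For $m\ge N$, large $N$ and $\epsilon$ below an absolute constant, we prove that $\Theta(\min\{N^2,N\epsilon^{-2}\log m\})$ is the worst-case query complexity, even if arbitrary linear measurements of $R$ are allowed.

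## 1 Introduction

A collection of $N$ time series has about $N^2/2$ correlations, which is often too many to compute or store. Scharwächter, Geier, Faber and Müller [22] asked for a small model of the whole correlation matrix that needs few correlation computations and has a guaranteed loss on every entry. Their algorithm COREQ groups the series around pivots and controls the loss by triangular bounds. It saves work when the series form tight groups. Without such groups, it computes the entire matrix.

This failure is unavoidable when series are compared pair by pair, since a single correlated pair can hide among uncorrelated ones. However, it is natural to correlate weighted sums of series as well. Cluster centroids, regional averages and portfolio returns are all of this form. We show that with such pooled series, the goal of [22] can be reached on *every* input.

Our algorithm CORPRO (CORrelation PRObing) maintains one pooled series, the *probe*. In each step it picks a random pivot, removes the component of the probe along the pivot, and inserts a random component in its place. This costs one query. After linearly many steps, the probe behaves towards the input series much like white noise. Correlating it with them gives one coordinate of a random projection.

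We make three contributions.

1. We estimate all entries of an arbitrary correlation matrix from $O(N\epsilon^{-2}\log N)$ pooled queries, a constant number per model parameter. If the matrix is given explicitly, the same method compresses it in expected time nearly linear in its number of nonzero entries, for fixed $\epsilon$.
2. We estimate the variances of any $m$ prescribed pooled series up to a *factor* $1\pm\epsilon$ from $O(N\epsilon^{-2}\log m)$ queries, for any positive semidefinite covariance matrix.
3. We prove matching lower bounds for $m\ge N$, large $N$ and small $\epsilon$, up to the point where reading the whole matrix is cheaper. We also show that pooling and randomization are both necessary.

The results concern algorithms that learn about the data only through covariances. An algorithm that can read the raw observations can simply multiply them by a random matrix. That option is missing when the inner product comes from a kernel, a stored covariance matrix, or a quadratic function that can only be evaluated. We show that losing it increases the number of inner products by only a constant factor.

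## 2 Related work

Earlier approaches differ in the access to the data that they need.

With access to coordinates, the Johnson–Lindenstrauss lemma [14] gives a model with $O(N\epsilon^{-2}\log N)$ parameters. It has been applied to time series [10] and, through a factorization of the full matrix, to quadratic forms [2]. Balcan, Blum and Vempala [4] asked whether such maps can be computed from black-box access to a kernel. Their maps use samples from the data distribution and approximately preserve classification margins. In contrast, we preserve all inner products.

With access to single entries, positive semidefinite matrices have good approximations in the Frobenius or spectral norm that read few entries [3, 5, 17]. In this model, a guarantee for every entry needs quadratically many queries (Proposition 3).

Queries $u^\top Rv$ are known as vector-matrix-vector queries [18, 20]. The closest work on recovery is by Chen, Chi and Goldsmith [7], who reconstruct covariance matrices from quadratic measurements under assumptions such as low rank or sparsity. For general matrices, the standard route to a Gaussian vector with covariance close to $R$ is a Krylov approximation of $R^{1/2}$; see [21] for such methods. Each matrix-vector product costs $N$ queries, and the standard bound on the number of products grows like $\sqrt{\|R\|}$, which can be $\sqrt N$. We know of no earlier nearly linear query bound for entrywise estimation of arbitrary correlation matrices.

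Methodologically, we build on several known ideas. Our residuals follow the randomized Kaczmarz iteration [23], whose telescoping identity is classical [15]. The probe update is a Gibbs sampling step, and its link to relaxation methods is well known [12]. The first-moment part of Lemma 3 is the usual potential argument for randomized coordinate descent [19]. We add a fourth-moment bound, which lets multilevel Monte Carlo [11] reach the optimal dependence on $\epsilon$. Our pivot selection combines Clarkson's reweighting [8] with the leave-one-out argument of Cohen et al. [9], in a setting where the norms of the vectors are unknown. The lower bound follows the Gaussian measure method of information-based complexity [13].

## 3 Estimation from pooled series

### 3.1 Preliminaries

After centering and scaling, the time series are unit vectors $x_1,\dots,x_N$, and the correlation matrix $R$ has entries $\rho_{ij}=\langle x_i,x_j\rangle$. If $R$ is a general positive semidefinite matrix, we let $x_1,\dots,x_N$ be any vectors with Gram matrix $R$. A weight vector $y\in\mathbb R^N$ defines the *pooled series* $X(y)=\sum_i y_ix_i$, whose norm is $\|y\|_R=\sqrt{y^\top Ry}$.

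A *pivot* is a pooled series with known weights and norm $1$ or $0$. For a vector $v$ and a sequence of pivots $q_1,q_2,\dots$, define coefficients and residuals by
$$v_0=v,\qquad a_t=\langle v_{t-1},q_t\rangle,\qquad v_t=v_{t-1}-a_tq_t. \tag{1}$$
Define $a'_t$ and $v'_t$ in the same way for a second vector $v'$.

**Lemma 1 (Iterated triangular bounds).** *For every $t\ge0$,*
$$\langle v,v'\rangle=\sum_{s=1}^t a_sa'_s+\langle v_t,v'_t\rangle .$$
*In particular, the sum differs from $\langle v,v'\rangle$ by at most $\|v_t\|\|v'_t\|$.*

This follows by summing the identities $\langle v_s,v'_s\rangle=\langle v_{s-1},v'_{s-1}\rangle-a_sa'_s$. For $t=1$ it gives the triangular bounds [16] used in [22]. We use it for $t$ of order $N$ and beyond, without ever computing the coefficients $a_s$.

### 3.2 Problem statement

A *pooled query* specifies $u,v\in\mathbb R^N$ and returns the single number $u^\top Rv=\langle X(u),X(v)\rangle$. Queries may depend on earlier answers. By polarization, each query can be replaced by two evaluations of the form $y\mapsto y^\top Ry$. Unless stated otherwise, answers and arithmetic are exact, and Gaussian variables can be sampled.

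**Problem 1.** Given a set $\mathcal Y\subset\mathbb R^N$ of at most $m$ *targets*, an error bound $\epsilon$, and query access to a positive semidefinite matrix $R$, estimate $y^\top Ry'$ up to an error $\epsilon\|y\|_R\|y'\|_R$, simultaneously for all $y,y'\in\mathcal Y$.

For a correlation matrix and $\mathcal Y=\{e_1,\dots,e_N\}$, this asks for a loss of at most $\epsilon$ on every entry. Our models are matrices $Z\in\mathbb R^{d\times N}$ with the estimator $\langle Zy,Zy'\rangle$. Unlike the models of COREQ, they are not partitions.

## 4 CORPRO

We first state the guarantees and then describe the algorithm. All proofs are in the Supplementary Material below.

### 4.1 Estimates with quality guarantees

**Theorem 1.** *Let $R\in\mathbb R^{N\times N}$ be positive semidefinite, let $\mathcal Y$ be a set of $m$ targets, and let $\epsilon,\delta\in(0,1)$. CORPRO makes $O(N\epsilon^{-2}\log(2m/\delta))$ adaptive pooled queries and returns $Z\in\mathbb R^{d\times N}$ with $d=O(\epsilon^{-2}\log(2m/\delta))$. With probability at least $1-\delta$,*
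$$|\langle Zy,Zy'\rangle-y^\top Ry'|\le\epsilon\|y\|_R\|y'\|_R\qquad\text{for all }y,y'\in\mathcal Y. \tag{2}$$
*The number of arithmetic operations is polynomial in $N$, $m$, $1/\epsilon$ and $\log(1/\delta)$.*

The constants are absolute. The norms $\|y\|_R$ are not given to the algorithm, and they may differ by arbitrarily large factors. For example, the targets $e_i\pm e_j$ yield every value $1\pm\rho_{ij}$ up to a factor $1\pm\epsilon$, however close the correlations are to $\pm1$.

For the basic problem, the algorithm is simpler and has further properties. We write $\operatorname{nnz}(R)$ for the number of nonzero entries of $R$.

**Theorem 2.** *Let $R$ be a correlation matrix and let $\epsilon,\delta\in(0,1)$. From $O(N\epsilon^{-2}\log(2N/\delta))$ adaptive queries, each between one input series and one pooled series, CORPRO computes $Z$ with $O(\epsilon^{-2}\log(2N/\delta))$ rows such that*
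$$\max_{i,j}|(Z^\top Z)_{ij}-\rho_{ij}|\le\epsilon$$
*with probability at least $1-\delta$. Moreover:*

*(i) It suffices that queries return Pearson correlations instead of covariances.*

*(ii) If each returned covariance has an arbitrary error of at most $\epsilon^2/\sqrt N$, the loss is $O(\epsilon)$ with the same probability.*

*(iii) If $R$ is stored as a list of sparse rows, the expected number of operations is $O(\operatorname{nnz}(R)\,\epsilon^{-2}\log(2N/\delta))$.*

Because the cost in Theorem 1 is logarithmic in $m$, it also covers relations among more than two series.

**Corollary 1.** *Let $R$ be a correlation matrix, $2\le k\le N$, $0<\lambda\le1$ and $0<\epsilon\le1/2$. With $O(Nk\epsilon^{-2}\log(N/\lambda))$ pooled queries one obtains a matrix $\hat R$ such that, with probability at least $0.99$,*
$$(1-\epsilon)R_I\preceq\hat R_I\preceq(1+\epsilon)R_I$$
*for every principal submatrix $R_I$ of order at most $k$ whose smallest eigenvalue is at least $\lambda$. In particular, all partial correlations within these sets $I$ are estimated up to $O(\epsilon)$.*

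### 4.2 A probing algorithm

Let $P=(p_1,\dots,p_M)$ be a list of pivots, and let $0\le t'<t''$ be integers. The procedure $\mathrm{Probe}(P,t',t'')$ stores a pooled series $w$ through its weights.

1. Set $w=0$.
2. For $t=t'',t''-1,\dots,1$, draw $q_t$ uniformly from $P$. Draw $\xi_t\sim\mathcal N(0,1)$ if $t>t'$, and set $\xi_t=0$ otherwise. Query $\langle w,q_t\rangle$ and update
$$w\leftarrow w+(\xi_t-\langle w,q_t\rangle)\,q_t .$$
3. Query and return $z=(\langle w,x_1\rangle,\dots,\langle w,x_N\rangle)$.

All draws are independent, and the procedure makes $t''+N$ queries. By running through the pivots backwards, one probe samples the sum in Lemma 1 for all targets at once.

**Lemma 2.** *Let $v=X(y)$ and $v'=X(y')$. Given the pivots $q_1,\dots,q_{t''}$, the variables $z^\top y$ and $z^\top y'$ are jointly Gaussian with mean zero and covariance*
$$\langle v_{t'},v'_{t'}\rangle-\langle v_{t''},v'_{t''}\rangle .$$

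It remains to make the residuals small. Put
$$|v|_P^2=\min\Big\{\sum_jc_j^2:\ v=\sum_jc_jp_j\Big\},$$
with the value $\infty$ outside the span of $P$. We say that $P$ *$K$-covers* $v$ if $M|v|_P^2\le K\|v\|^2$. This property is invariant under scaling of $v$. Every list of length $M$ $M$-covers its own members.

**Lemma 3.** *Suppose that $P$ $K$-covers $v$ and all members of $P$. If the pivots in (1) are drawn independently and uniformly from $P$, then for all $t\ge1$,*
$$\mathbb E\|v_t\|^4\le(3K/t)^2\,\|v\|^4 .$$

No eigenvalue of $R$ appears in this bound. The probe may be far from white noise in many directions, but it is close to white noise in every covered direction.

Probes of length $O(K/\epsilon)$ therefore have bias at most $\epsilon$. Using only such probes would give a cost proportional to $\epsilon^{-3}$. We instead use many short probes and correct their bias with a few long ones. Let $K$ be an integer, let $L$ be the least integer with $4^L\ge6/\epsilon$, and set
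$$D=4\cdot10^4\,\epsilon^{-2}\ln(2m/\delta),\qquad t_{-1}=0,\qquad t_\ell=4^\ell K,\qquad d_\ell=\lceil(8^{-\ell}+\epsilon)D\rceil .$$
For each $\ell=0,\dots,L$, run $\mathrm{Probe}(P,t_{\ell-1},t_\ell)$ independently $d_\ell$ times. Each output, divided by $\sqrt{d_\ell}$, becomes a row of $Z$.

**Proposition 1.** *Suppose that $P$ $K$-covers its own members and all $X(y)$ with $y\in\mathcal Y$. Then $Z$ has $O(D)$ rows, costs $O((K+N)D)$ queries, and satisfies (2) with probability at least $1-\delta$.*

For Theorem 2 we take $P=(x_1,\dots,x_N)$ and $K=N$.

### 4.3 Selecting pivots for arbitrary targets

The input series need not cover a target such as $x_i-x_j$ with $K=O(N)$, because that target may be very short. We cannot afford to query the norms of all targets. We therefore use the probes themselves to detect which targets are poorly covered.

Give each target the weight $1$. Set $s=80N$, and perform the following steps in rounds $k=1,\dots,J$, where $J=\lceil8\log_2(2m/\delta)\rceil$.

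1. Draw $y_1,\dots,y_s$ independently from $\mathcal Y$, with probabilities proportional to the weights. Query their norms. Let $P_k$ list the pivots $X(y_l)/\|y_l\|_R$, with the pivot $0$ when the norm is zero.
2. For every target $y$, compute without further queries
$$\gamma(y)^2=\min\Big\{\sum_lc_l^2\|y_l\|_R^2:\ y=\sum_lc_ly_l\Big\},$$
with the value $\infty$ if there is no such representation.
3. Compute $z=\mathrm{Probe}(P_k,0,240s)$. Call $y$ *confirmed* in this round if $\gamma(y)\le80|z^\top y|$. Double the weight of every other target.

The output is the concatenation $P$ of $P_1,\dots,P_J$.

**Proposition 2.** *This procedure makes $O(N\log(2m/\delta))$ queries. With probability at least $1-\delta$, its output $K$-covers its own members and all $X(y)$ with $y\in\mathcal Y$, where $K=2\cdot160^2s=O(N)$.*

Theorem 1 follows by applying Proposition 2 and then Proposition 1, each with failure probability $\delta/2$. The only computation beyond sampling and vector arithmetic is the least squares problem in step 2.

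## 5 Theoretical evaluation

We compare CORPRO with all other algorithms in the model, and then with two restricted classes. A *linear measurement* returns $\sum_{i,j}W_{ij}R_{ij}$ for a matrix $W$ chosen by the algorithm. Pooled queries are a special case. As usual, the choices of an algorithm are measurable functions of its random seed and the earlier answers.

### 5.1 Optimality

**Theorem 3.** *There are absolute constants $c,\epsilon_0,N_0>0$ with the following property. For $m\ge N\ge N_0$ and $0<\epsilon\le\epsilon_0$, there is a set of at most $m$ targets for which every algorithm that solves Problem 1 with probability at least $2/3$ on each correlation matrix needs*
$$c\,\min\{N^2,\ N\epsilon^{-2}\log m\}$$
*adaptive linear measurements in the worst case. For $m=N$, the targets can be taken to be $e_1,\dots,e_N$.*

Reading all entries costs $O(N^2)$ queries. Theorems 1 and 3 thus determine the query complexity in this range up to a constant factor, jointly in $N$, $m$ and $\epsilon$. The lower bound does not restrict the form or size of the model.

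### 5.2 Comparison with restricted methods

**Proposition 3.** *Let $\epsilon<1/2$ and $n=\binom N2\ge1$. Consider algorithms that estimate all entries of every correlation matrix up to $\epsilon$.*

*(i) A randomized algorithm that queries only entries and succeeds with probability $2/3$ needs at least $2n/3-1$ queries.*

*(ii) A deterministic algorithm needs more than $n/2$ adaptive linear measurements.*

For large $N$ and $\epsilon\le\epsilon_0$, the cost of estimating a full correlation matrix is therefore as follows.

| | Deterministic | Randomized |
|---|---|---|
| Pairs of input series | $\Theta(N^2)$ | $\Theta(N^2)$ |
| Adaptively pooled series | $\Theta(N^2)$ | $\Theta(\min\{N^2,\ N\epsilon^{-2}\log N\})$ |

## 6 Conclusion and future work

With adaptive pooling and randomization, a nearly linear number of correlation computations determines every entry of any correlation matrix to a fixed accuracy. Our query bound is optimal up to a constant factor, and it extends to relative errors on arbitrary finite sets of pooled series. We have not optimized the constants or run experiments. Each probe is sequential, and we leave open how many queries are needed when only a few rounds of adaptivity are allowed.

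## References

1. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS **6** (1955)
2. Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.P., Zhang, Q.: On sketching quadratic forms. In: ITCS (2016)
3. Bakshi, A., Chepurko, N., Woodruff, D.P.: Robust and sample optimal algorithms for PSD low-rank approximation. In: FOCS (2020)
4. Balcan, M.F., Blum, A., Vempala, S.: Kernels as features: On kernels, margins, and low-dimensional mappings. Machine Learning **65** (2006)
5. Bhattacharjee, R., Dexter, G., Musco, C., Ray, A., Sachdeva, S., Woodruff, D.P.: Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826 (2023)
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
7. Chen, Y., Chi, Y., Goldsmith, A.: Exact and stable covariance estimation from quadratic sampling via convex programming. IEEE Trans. Inf. Theory **61** (2015)
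8. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42** (1995)
9. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: ITCS (2015)
10. Cole, R., Shasha, D., Zhao, X.: Fast window correlations over uncooperative time series. In: KDD (2005)
11. Giles, M.B.: Multilevel Monte Carlo path simulation. Operations Research **56** (2008)
12. Goodman, J., Sokal, A.D.: Multigrid Monte Carlo method. Conceptual foundations. Phys. Rev. D **40** (1989)
13. Heinrich, S.: Lower bounds for the complexity of Monte Carlo function approximation. J. Complexity **8** (1992)
14. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26** (1984)
15. Kwapień, S., Mycielski, J.: On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. Studia Math. **148** (2001)
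16. Langford, E., Schwertman, N., Owens, M.: Is the property of being positively correlated transitive? The American Statistician **55** (2001)
17. Musco, C., Woodruff, D.P.: Sublinear time low-rank approximation of positive semidefinite matrices. In: FOCS (2017)
18. Needell, D., Swartworth, W., Woodruff, D.P.: Testing positive semidefiniteness using linear measurements. In: FOCS (2022)
19. Nesterov, Y.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. **22** (2012)
20. Rashtchian, C., Woodruff, D.P., Zhu, H.: Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In: RANDOM (2020)
21. Chow, E., Saad, Y.: Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. SIAM J. Sci. Comput. **36** (2014)
22. Scharwächter, E., Geier, F., Faber, L., Müller, E.: Low redundancy estimation of correlation matrices for time series using triangular bounds. In: PAKDD (2018)
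23. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15** (2009)
24. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

## Supplementary Material

### A.1 Proof of Lemma 2

Let $Q_t=I-q_tq_t^\top$. The update is $w\leftarrow Q_tw+\xi_tq_t$, so the final probe is $w=\sum_t\xi_tQ_1\cdots Q_{t-1}q_t$. Since $v_{t-1}=Q_{t-1}\cdots Q_1v$,
$$z^\top y=\langle w,v\rangle=\sum_{t=1}^{t''}\xi_ta_t. \tag{3}$$
The same holds for $y'$. Given the pivots, these are linear combinations of independent standard Gaussians, with covariance $\sum_{t'<t\le t''}a_ta'_t$. Lemma 1 evaluates this sum. ∎

### A.2 Proof of Lemma 3

We may assume $\|v\|=1$. Let $G=\sum_jp_jp_j^\top$. On the span of $P$, which contains all $v_t$, we have $|u|_P^2=\langle u,G^+u\rangle$, where $G^+$ is the pseudoinverse. Define on this span the inner product
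$$[u,u']=\frac MK\langle u,G^+u'\rangle .$$
The covering assumption gives $[v,v]\le1$ and $[p_j,p_j]\le1$ for all $j$. Put
$$U_t=[v_t,v_t]+5\|v_t\|^2,$$
so that $U_0\le6$.

Write $\mathbb E_t$ for the expectation given $q_1,\dots,q_t$. Let $a=\langle v_t,q_{t+1}\rangle$ and $b=[v_t,q_{t+1}]$. Then
$$\mathbb E_t\,ab=\frac1K\sum_j\langle v_t,p_j\rangle\langle p_j,G^+v_t\rangle=\frac{\|v_t\|^2}K. \tag{4}$$
We have $\|v_{t+1}\|^2=\|v_t\|^2-a^2$ and $[v_{t+1},v_{t+1}]\le[v_t,v_t]-2ab+a^2$. Hence
$$0\le U_{t+1}\le U_t-2ab-4a^2. \tag{5}$$
By (4) and (5), $\mathbb E_tU_{t+1}\le U_t-2\|v_t\|^2/K$. Summing from time $t$ onwards gives
$$\mathbb E_t\sum_{s\ge t}\|v_s\|^2\le\frac K2\,U_t. \tag{6}$$

Next, squaring (5) gives
$$U_{t+1}^2\le U_t^2-4U_t\,ab-8U_ta^2+a^2(2b+4a)^2 .$$
Since $b^2\le[v_t,v_t]$ and $a^2\le\|v_t\|^2$, the Cauchy–Schwarz inequality yields
$$(2b+4a)^2\le\Big(4+\frac{16}5\Big)(b^2+5a^2)\le8U_t .$$
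Thus $\mathbb E_tU_{t+1}^2\le U_t^2-4U_t\|v_t\|^2/K$, and summing over $t$ gives
$$\sum_{t\ge0}\mathbb E\big[U_t\|v_t\|^2\big]\le\frac K4U_0^2\le9K. \tag{7}$$

Let $A=\sum_{t\ge0}\|v_t\|^2$. By (6) and (7),
$$\mathbb EA^2\le2\sum_{t\ge0}\mathbb E\Big[\|v_t\|^2\,\mathbb E_t\sum_{s\ge t}\|v_s\|^2\Big]\le9K^2 .$$
The norms $\|v_t\|$ are nonincreasing, so $t\|v_t\|^2\le A$. The lemma follows. ∎

### A.3 Proof of Proposition 1

*Cost.* We have $4^L<24/\epsilon$ and $d_\ell\le2(8^{-\ell}+\epsilon)D$. Therefore $\sum_\ell d_\ell=O(D)$, and
$$\sum_\ell d_\ell t_\ell\le2DK\sum_{\ell\le L}(2^{-\ell}+\epsilon4^\ell)=O(DK).$$
The total number of queries is $\sum_\ell d_\ell(t_\ell+N)=O((K+N)D)$.

*Bias.* Fix targets $y,y'$ and put $v=X(y)$, $v'=X(y')$. If $v=0$, then $Zy=0$ and (2) holds for this pair, and likewise if $v'=0$. By scaling, we may thus assume $\|v\|=\|v'\|=1$.

For a probe $z$ at level $\ell$, let $F_\ell=(z^\top y)(z^\top y')$. The estimate $\langle Zy,Zy'\rangle$ is a sum of independent variables, with $d_\ell$ copies of $F_\ell/d_\ell$ for each $\ell$. By Lemma 2, its mean telescopes to
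$$\langle v,v'\rangle-\mathbb E\langle v_{t_L},v'_{t_L}\rangle .$$
By Lemma 3 and Cauchy–Schwarz, the last term has absolute value at most $3\cdot4^{-L}\le\epsilon/2$.

*Concentration.* Given the pivots, the two factors of $F_\ell$ are centered Gaussians. By Lemma 2, their standard deviations satisfy $\sigma\le\|v_{t_{\ell-1}}\|\le1$ and $\sigma'\le\|v'_{t_{\ell-1}}\|\le1$. Lemma 3 and Cauchy–Schwarz give $\mathbb E(\sigma\sigma')^2\le144\cdot16^{-\ell}$ for $\ell\ge1$, and this bound is trivial for $\ell=0$. So for all integers $k\ge2$,
$$\mathbb E|F_\ell|^k\le(2k-1)!!\;\mathbb E(\sigma\sigma')^k\le2^kk!\cdot144\cdot16^{-\ell}.$$
Using $d_\ell\ge\epsilon D$ and $d_\ell\ge8^{-\ell}D$, we obtain
$$\sum_\ell d_\ell\,\mathbb E\Big|\frac{F_\ell}{d_\ell}\Big|^k\le\frac{k!}2\,\nu\beta^{k-2},\qquad\text{where }\nu=\frac{2304}D,\quad\beta=\frac2{\epsilon D}.$$
Under this moment condition, Bernstein's inequality [6, Theorem 2.10] states that the sum deviates from its mean by more than $\sqrt{2\nu u}+\beta u$ with probability at most $2e^{-u}$. For $u=2\ln(2m/\delta)$, this deviation equals $0.48\epsilon+10^{-4}\epsilon<\epsilon/2$. A union bound over the at most $m^2$ pairs completes the proof. ∎

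### A.4 Proof of Proposition 2

Each round makes $s+240s+N=O(N)$ queries. A representation $y=\sum_lc_ly_l$ expresses $X(y)$ through the pivots of $P_k$ with coefficients $c_l\|y_l\|_R$. Hence in round $k$,
$$|X(y)|_{P_k}\le\gamma(y). \tag{8}$$

Condition on the history before a round. For the analysis, let $y_0$ be a further independent draw from the current distribution on targets.

*Step 1: $\Pr[\gamma(y_0)>\|y_0\|_R]\le1/40$.* Fix $y_0,\dots,y_s$. Let $\gamma_l$ be the value of $\gamma(y_l)$ when the other $s$ vectors serve as the sample. We claim that at most $2N$ indices satisfy $\gamma_l>\|y_l\|_R$.

For $\tau>0$, put $u_l=y_l/\sqrt{\|y_l\|_R^2+\tau}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{s+1}$ onto the row space of the matrix with columns $u_0,\dots,u_s$, and let $h_l=\Pi_{ll}$. Then
$$\sum_lh_l\le N,\qquad u_l=\sum_j\Pi_{jl}u_j,\qquad\sum_{j\ne l}\Pi_{jl}^2=h_l-h_l^2 .$$
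All but at most $2N$ indices have $h_l\le1/2$. For such an index,
$$u_l=\sum_{j\ne l}\frac{\Pi_{jl}}{1-h_l}\,u_j,$$
and the squared coefficients sum to $h_l/(1-h_l)\le1$. Undoing the scaling gives $\gamma_l^2\le\|y_l\|_R^2+\tau$. The claim follows by taking $\tau$ smaller than every positive difference $\gamma_l^2-\|y_l\|_R^2$.

The vectors $y_0,\dots,y_s$ are exchangeable. The probability in question is therefore at most $2N/(s+1)\le1/40$.

*Step 2: $y_0$ is unconfirmed with probability at most $3/40$.* Fix $y_0,\dots,y_s$ with $\gamma(y_0)\le\|y_0\|_R$, and put $v=X(y_0)$. If $v=0$, then $\gamma(y_0)=0$ and $y_0$ is confirmed.

Otherwise, $P_k$ $s$-covers $v$ by (8), and it $s$-covers its own members. Lemma 3 gives $\mathbb E\|v_{240s}\|^2\le\|v\|^2/80$. By Markov's inequality and Lemma 2, the conditional variance of $z^\top y_0$ is at least $\|v\|^2/2$, except with probability $1/40$. A Gaussian with such a variance has absolute value below $\|v\|/80$ with probability at most $2/(80\sqrt\pi)<1/40$. Outside these two events, $y_0$ is confirmed. Adding the probability from Step 1 gives $3/40$.

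*Step 3: every target is well represented in half of the rounds.* By Step 2, each round multiplies the total weight by at most $1+3/40<2^{1/8}$ in conditional expectation. If $f(y)$ counts the rounds in which $y$ is unconfirmed, then
$$\mathbb E\sum_y2^{f(y)}\le m2^{J/8}.$$
So $f(y)<J/4$ for all $y$, except with probability $m2^{-J/8}\le\delta/2$.

Let $f'(y)$ count the rounds with $|z^\top y|>2\|y\|_R$. Given the history and the pivots, $z^\top y$ is a centered Gaussian with variance at most $\|y\|_R^2$. Each round thus contributes to $f'(y)$ with conditional probability below $0.05<3/40$. The same calculation shows that $f'(y)<J/4$ for all $y$, except with probability $\delta/2$.

Suppose both bounds hold. Then for each target $y$ there are $J'\ge J/2$ rounds in which $\gamma(y)\le80|z^\top y|\le160\|y\|_R$. By (8), averaging the representations of $X(y)$ from these rounds gives
$$|X(y)|_P^2\le\frac{160^2}{J'}\,\|y\|_R^2 .$$
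Since $P$ has length $sJ$, it $K$-covers $X(y)$ for $K=2\cdot160^2s$. Every member of $P$ is a multiple of some $X(y)$, so it is covered as well. ∎

### A.5 Proof of Theorem 2

The main assertion is Proposition 1 with $P=(x_1,\dots,x_N)$, $K=N$ and $\mathcal Y=\{e_1,\dots,e_N\}$.

(i) An update changes $\|w\|^2$ by $\xi_t^2-\langle w,q_t\rangle^2$. The algorithm therefore always knows $\|w\|$, and it recovers $\langle w,x_i\rangle$ by multiplying the Pearson correlation by $\|w\|$. No query is needed when $w=0$.

(ii) Let $\eta=\epsilon^2/\sqrt N$. Compare the perturbed run with the exact run on the same random choices. An error $\eta_t$ in step $t$ has the same effect as replacing $\xi_t$ by $\xi_t-\eta_t$. For $v=x_i$, Lemma 1 gives $\sum_ta_t^2\le1$. By (3), each output coordinate changes by at most $\eta(\sqrt{t_L}+1)$, including the error of its final query. Each column of $Z$ therefore moves by at most
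$$\eta\,(\sqrt{t_L}+1)\sqrt{L+1}=O(\eta\sqrt N/\epsilon)=O(\epsilon).$$
When the exact run succeeds, its columns have norm at most $\sqrt2$. All estimates then change by $O(\epsilon)$.

(iii) If $w=X(c)$, then $\langle w,x_j\rangle=(Rc)_j$. This query reads one row of $R$, and the update changes one coordinate of $c$. Since $j$ is uniform, a step costs $O(\operatorname{nnz}(R)/N)$ operations in expectation. There are $O(ND)$ steps in total. Each of the $O(D)$ final products $Rc$ costs $O(\operatorname{nnz}(R))$ operations. ∎

### A.6 Proof of Corollary 1

Let $\mathcal Y$ consist of the integer vectors with at most $k$ nonzero entries, each of absolute value at most $\lceil4k/\sqrt\lambda\rceil$. Then $\log|\mathcal Y|=O(k\log(N/\lambda))$. Apply Theorem 1 with error $\epsilon/2$ and $\delta=0.01$. Put $\hat R=Z^\top Z$ and $\Delta=\hat R-R$.

Fix an admissible set $I$. Let $\theta$ be the maximum of $|y^\top\Delta y|/\|y\|_R^2$ over nonzero $y$ supported on $I$. By symmetry of $\Delta$, we have $|u^\top\Delta u'|\le\theta\|u\|_R\|u'\|_R$ for all $u,u'$ supported on $I$.

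Scale a maximizer $y$ so that $\|y\|_R=4k$. Its entries are at most $4k/\sqrt\lambda$ in absolute value. Rounding them gives $y'\in\mathcal Y$ with $\|y-y'\|_R\le k/2=\|y\|_R/8$. The identity
$$y^\top\Delta y=y'^\top\Delta y'+(y-y')^\top\Delta(y+y')$$
now gives $\theta\le\frac{81}{64}\cdot\frac\epsilon2+\frac{17}{64}\theta$, and hence $\theta\le\epsilon$.

Finally, the partial correlation of $i$ and $j$ given the rest of $I$ is $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, where $\Theta=R_I^{-1}$. We have $(1+\epsilon)^{-1}\Theta\preceq\hat R_I^{-1}\preceq(1-\epsilon)^{-1}\Theta$. So each entry $\Theta_{ij}$ changes by at most $2\epsilon\sqrt{\Theta_{ii}\Theta_{jj}}$, each diagonal entry keeps at least $2/3$ of its value, and the ratio changes by $O(\epsilon)$. ∎

### A.7 Proof of Theorem 3

We use the following standard facts [1, 6, 24]. Here $g$ is a standard Gaussian vector.

- *Sudakov's inequality.* If $M$ vectors $\psi$ have pairwise distances at least $1/2$, then $\mathbb E\max_\psi\langle g,\psi\rangle\ge c_0\sqrt{\ln M}$ for an absolute constant $c_0\in(0,1]$.
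- *Gaussian concentration.* A $1$-Lipschitz function of $g$ exceeds its mean by $h$ with probability at most $e^{-h^2/2}$. The same bound holds for deviations below the mean.
- *Anderson's inequality.* Among all translates of a symmetric convex set, the centered one has the largest probability under a centered Gaussian law.
- An $r\times r$ standard Gaussian matrix has expected operator norm at most $2\sqrt r$.
- Two independent uniform unit vectors in $\mathbb R^r$ have an inner product above $1/2$ in absolute value with probability at most $2e^{-r/8}$.

*Parameters.* We may assume $m\le e^{N/40}$, since the claimed bound already has order $N^2$ at $m=\lfloor e^{N/40}\rfloor$. Put $c_1=c_0/3$, $\epsilon_0=c_1/20$, and
$$h=c_1\sqrt{\ln m},\qquad r=\min\Big\{\Big\lfloor\frac N2\Big\rfloor,\Big\lfloor\frac{h^2}{16\epsilon^2}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac N{2r}\Big\rfloor,\qquad b=\Big\lfloor\frac mN\Big\rfloor .$$
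For large $N$ we have $r>16\ln m$ and $Br\ge N/4$.

*The input.* Let $H_1,\dots,H_B$ be independent $r\times r$ standard Gaussian matrices. Their entries form a standard Gaussian vector $g\in\mathbb R^n$, where $n=Br^2\ge Nr/4$. Let $R$ be block diagonal with blocks
$$\begin{pmatrix}I&(\epsilon/h)H_k\\(\epsilon/h)H_k^\top&I\end{pmatrix},$$
padded with an identity matrix. This is a correlation matrix whenever all $\|H_k\|\le h/\epsilon$. Since $2\sqrt r\le h/(2\epsilon)$, that condition fails with probability at most $Ne^{-h^2/(8\epsilon^2)}\le1/N$.

*The targets.* There is a union $\mathcal U$ of $b$ orthonormal bases of $\mathbb R^r$ in which distinct vectors have inner products at most $1/2$ in absolute value. Indeed, independent random bases fail with probability at most $m^2e^{-r/8}<1$. If $b=1$, take the standard basis.

Place a copy of $\mathcal U$ on each half of each block. This gives at most $Nb\le m$ targets, each with $y^\top Ry=1$. For $m=N$, they are standard basis vectors.

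A solution of Problem 1 estimates every value $u^\top H_ku'$ with $u,u'\in\mathcal U$ up to an error $h$. Write these values as $\langle g,\phi\rangle$ for $\phi\in\Phi\subset\mathbb R^n$. The set $\Phi$ is a union of $b^2$ orthonormal bases of $\mathbb R^n$, so $|\Phi|=b^2n\ge m/8$. Distinct members of $\Phi$ have inner products at most $1/2$, and hence distances at least $1$.

*The remaining uncertainty.* Suppose an algorithm makes at most $q\le n/32$ measurements and succeeds with probability $2/3$ on every correlation matrix. On other inputs, stop it after at most $q$ measurements and let it output anything. We can fix its random seed so that, with probability at least $1/2$ over $g$, it estimates all $\langle g,\phi\rangle$ up to $h$.

Each measurement is an affine function of $g$, chosen on the basis of earlier answers. By induction on the measurements, the conditional law of $g$ given all answers is that of $\mu+\Pi g'$. Here $g'$ is standard Gaussian, $\Pi$ is an orthogonal projection of rank at least $n-q$, and $\mu,\Pi$ are determined by the answers.

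Since $\Phi$ is a union of orthonormal bases, the average of $\|\phi-\Pi\phi\|^2$ over $\Phi$ is at most $q/n\le1/32$. At least $m/16$ members therefore satisfy $\|\phi-\Pi\phi\|\le1/4$. Their projections have pairwise distances at least $1/2$. For $m\ge256$, Sudakov's inequality gives
$$\mathbb E\max_{\phi\in\Phi}|\langle\Pi g',\phi\rangle|\ge c_0\sqrt{\ln(m/16)}\ge2h .$$
This maximum is a $1$-Lipschitz function of $g'$. By Anderson's inequality and Gaussian concentration, any output is correct with conditional probability at most
$$\Pr\Big[\max_{\phi\in\Phi}|\langle\Pi g',\phi\rangle|\le h\Big]\le e^{-h^2/2}.$$
This is below $1/2$ once $N_0$ is large enough, a contradiction. Hence $q>n/32\ge Nr/128$, which is the claimed bound. ∎

### A.8 Proof of Proposition 3

(i) Let $R=I+e_ie_j^\top+e_je_i^\top$ for a uniformly random pair $i<j$. This is a correlation matrix. Fix the random seed of an algorithm with at most $q$ queries, and consider its run on $I$. Unless that run queries the pair $\{i,j\}$, the output on $R$ is the same as on $I$. Since $\epsilon<1/2$, this output is correct for at most one choice of the pair. The success probability is thus at most $(q+1)/n$.

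(ii) Run the algorithm on $I$, and suppose it makes $q\le n/2$ measurements. Identify the symmetric matrices with zero diagonal with $\mathbb R^n$ through their entries above the diagonal. Let $\Pi$ project onto the subspace on which all $q$ measurements vanish. Since $\operatorname{tr}\Pi\ge n/2$, some coordinate vector $e$ has $\|\Pi e\|^2\ge1/2$.

Let $\Delta$ be the matrix that corresponds to $\Pi e/(\sqrt2\,\|\Pi e\|)$. It has Frobenius norm $1$ and an entry of at least $1/2$. So $I+\Delta$ and $I-\Delta$ are correlation matrices, and both produce the same answers as $I$. They differ by at least $1$ in one entry, so the common output has loss at least $1/2$ on one of them. ∎
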